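\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title[The eigenvector friendship bias by counting edges]{The Limit Law of the Eigenvector Friendship Bias by Counting Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhattacharya, Chakrabarty and Hazra found the limiting empirical distribution of the eigenvector friendship bias in dense and sparse inhomogeneous Erd\H{o}s--R\'enyi graphs. Their theorem concerns a continuous graphon with a positive degree function, a simple principal eigenvalue and a positive principal eigenfunction. We give a short, self-contained proof under the same assumptions on the graphon. It uses no estimate on the norm of a random matrix and no spectral perturbation theorem. The randomness of the edges enters through one scalar Chernoff bound, and the principal eigenvector is identified by the Cauchy--Schwarz inequality and an integration over level sets. The proof treats both models at once, gives almost sure convergence, and needs only that the expected degrees grow faster than $\log n$.
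\end{abstract}

\keywords{Generalized friendship paradox, eigenvector centrality, graphons, inhomogeneous random graphs, Cheeger's inequality}
\subjclass[2020]{05C80, 05C50, 60B20}
\maketitle

\section{Introduction}

In any finite network, a neighbour of a randomly chosen vertex has on average at least as many neighbours as that vertex. This is the friendship paradox of \cite{Feld}. Replacing the degree by another vertex attribute leads to the \emph{generalized friendship paradox}, studied for instance in \cite{EomJo} and \cite{CKN}. It may hold or fail, depending on the attribute. In \cite{HV} it was shown to hold on connected graphs for several centrality measures, among them the principal eigenvector of the adjacency matrix.

The paradox is a statement about the mean of the \emph{biases}, where the bias of a vertex is the average attribute of its neighbours minus its own. One can also ask for their whole empirical distribution. For degrees in locally convergent random graphs, this was done in \cite{HdHP}. For signed strengths, \cite{LT} obtain limits under both local and cut-norm convergence. The principal eigenvector differs from these attributes in that each of its entries depends on the entire graph. \cite{BCH} determined the limit law of its biases for random graphs generated by a continuous graphon, under Assumptions A1--A3 below. They treat a dense model, and a sparse model with expected degrees growing faster than $(\log n)^\xi$ for some $\xi>4$.

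The main difficulty is to show that the principal eigenvector of the graph approaches the principal eigenfunction of the graphon. The proof in \cite{BCH} bounds the spectral norm of the centred adjacency matrix by a trace estimate of growing order, following \cite{CCH}. It then embeds the matrices as integral operators and applies Weyl's inequality and the Davis--Kahan theorem. The shortest alternative we know of in the literature takes the norm bound from a matrix concentration inequality, as in \cite{Oliveira} or \cite{CR}. The convergence results for eigenvector centrality in \cite{Avella} and \cite{Dasaratha} also rest on such a norm bound.

In this paper we prove the theorem of \cite{BCH} without it. We divide the eigenvector by the graphon eigenfunction and square the ratio. By the Cauchy--Schwarz inequality, the resulting function takes nearly equal values at the two ends of a typical edge. The product of these two values in the Rayleigh quotient can therefore be traded for a minimum. A sum of minima over edges is an integral of edge counts inside level sets, and edge counts are controlled by the scalar Chernoff bound. The argument works whenever the expected degrees grow faster than $\log n$. This range is also accessible through \cite{Oliveira}, so the contribution here is the simpler proof.

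The ingredients have classical sources. Locating a Perron eigenvalue with a positive test vector is the Collatz--Wielandt argument. Dividing by a positive eigenfunction is the ground state transform, and edge expansion with the corresponding weights appears in \cite{MS}. The combination of Cauchy--Schwarz with the level sets of a squared function comes from the proof of the discrete Cheeger inequality; see \cite{Dodziuk}, \cite{Alon} and \cite{Mohar}. Edge counts were used to bound eigenvalues in \cite{FKS} and \cite{BL}, through a decomposition of vectors into scales that we do not need. Finally, \cite{Dasaratha} already uses a Rayleigh quotient in place of the Davis--Kahan theorem.

\section{Setup and Main Results}

\noindent\textbf{The eigenvector friendship bias.}
Let $A$ be the adjacency matrix of a simple graph on $[n]=\{1,\dots,n\}$, with degrees $d_i$ and largest eigenvalue $\lambda_1$. Let $r$ be any vector with
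\[
Ar=\lambda_1 r,\qquad r\ge0,\qquad \frac1n\sum_{i=1}^n r_i^2=1.
\]
Such a vector exists by the Perron--Frobenius theorem, whether or not the graph is connected. The bias of vertex $i$ is $\Delta_{i,n}^E=0$ if $d_i=0$, and otherwise
\begin{equation}\label{eq:bias}
\Delta_{i,n}^E=\frac1{d_i}\sum_{j=1}^nA_{ij}r_j-r_i=\Big(\frac{\lambda_1}{d_i}-1\Big)r_i .
\end{equation}
We write $\mu_n^E=\frac1n\sum_{i}\delta_{\Delta_{i,n}^E}$ for the empirical distribution of the biases. For $y\in(0,1]$, put $r_n(y)=r_{\lceil ny\rceil}$ and $\Delta_n(y)=\Delta^E_{\lceil ny\rceil,n}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2[0,1]$, so that $\|r_n\|_2=1$.

\medskip
\noindent\textbf{The random graphs.}
Fix a continuous symmetric function $W:[0,1]^2\to[0,1]$. Given positions $x_1,\dots,x_n\in[0,1]$, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\varepsilon_nW(x_i,x_j)$. There are two choices of the positions and of $\varepsilon_n$.

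\smallskip
\noindent\textbf{Model A.} $x_i=i/n$ and $\varepsilon_n=1$.

\smallskip
\noindent\textbf{Model B.} $x_1\le\dots\le x_n$ are the order statistics of the first $n$ terms of an i.i.d.\ $U(0,1)$ sequence. The numbers $\varepsilon_n>0$ are deterministic, with $\varepsilon_nW\le1$ and $n\varepsilon_n/\log n\to\infty$.

\smallskip
The graphs for different $n$ are placed on one probability space, with any joint law. Define
\[
K(y)=\int_0^1W(y,z)\,dz,\qquad (T_Wf)(y)=\int_0^1W(y,z)f(z)\,dz .
\]
The operator $T_W$ is compact and self-adjoint on $L^2[0,1]$. We make the assumptions of \cite{BCH}.

\smallskip
\noindent\textbf{Assumption A1.} $K\ge k_{\min}>0$ on $[0,1]$.

\noindent\textbf{Assumption A2.} The largest eigenvalue $\rho$ of $T_W$ is simple, and its distance from the rest of the spectrum is at least $\gamma>0$.

\noindent\textbf{Assumption A3.} The associated eigenfunction $\phi$ is positive, and $\|\phi\|_2=1$.

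\begin{theorem}[\textbf{Limit law of the biases}]\label{thm:main}
In Model A or Model B, under Assumptions A1--A3, let
\[
h=\Big(\frac{\rho}{K}-1\Big)\phi ,
\]
and let $\mu_\infty$ be the law of $h(U)$, where $U\sim U(0,1)$. Then, almost surely as $n\to\infty$,
\[
\|\Delta_n-h\|_2\to0\qquad\text{and}\qquad\mu_n^E\Rightarrow\mu_\infty .
\]
\end{theorem}

\begin{remark}
Theorem 2.1 of \cite{BCH} states that $\mu_n^E\Rightarrow\mu_\infty$ in probability, assuming in Model B that $n\varepsilon_n/(\log n)^\xi\to\infty$ for some $\xi>4$. It is contained in Theorem \ref{thm:main}.
\end{remark}

\section{Proofs}

The proof has three steps.
\begin{enumerate}
\item A Chernoff bound controls the degrees and the number of edges inside each vertex set, with weights given by $\phi$.
\item A deterministic argument turns these estimates into the convergence of the principal eigenvalue and eigenvector.
\item The limits are substituted into \eqref{eq:bias}.
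\end{enumerate}

By A1 and A3, $\rho=\langle\phi,T_W\phi\rangle>0$. We use the version $\phi=\rho^{-1}T_W\phi$ of the eigenfunction. It is continuous because $W$ is, and it is positive at every point because $K$ is. Hence $a\le\phi\le b$ for some constants $a>0$ and $b\ge1$. In both models,
\begin{equation}\label{eq:positions}
\sup_{0<y\le1}|x_{\lceil ny\rceil}-y|\to0\quad\text{almost surely};
\end{equation}
in Model B this follows from the Glivenko--Cantelli theorem. Throughout, we write
\[
N=n\varepsilon_n,\qquad W_{ij}=W(x_i,x_j),\qquad v_i=\phi(x_i).
\]
Sums over $i,j$ run over ordered pairs, including $i=j$.

\begin{lemma}[\textbf{Degrees and edge counts}]\label{lem:counts}
Almost surely, there is a sequence $\eta_n\to0$ such that, for all $i\in[n]$,
\begin{equation}\label{eq:rows}
\Big|\frac{d_i}{N}-K(x_i)\Big|\le\eta_n,\qquad \Big|\frac{(Av)_i}{Nv_i}-\rho\Big|\le\eta_n,
\end{equation}
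and, for all $S\subseteq[n]$,
\begin{equation}\label{eq:sets}
\frac1N\sum_{i,j\in S}A_{ij}v_iv_j\le\frac1n\sum_{i,j\in S}W_{ij}v_iv_j+\eta_n|S| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta_n=4\sqrt{(\log n)/N}$, which tends to $0$, and take $n$ so large that $\delta_n\le1$. Condition on the positions. Suppose that $Z$ is a linear combination of at most $sn$ of the variables $A_{ij}$, $i<j$, with coefficients in $[0,1]$. Then $\E Z\le sN$. Independence and the inequality $e^u\le1+u+u^2$ for $|u|\le1$ give $\E e^{\theta(Z-\E Z)}\le e^{\theta^2sN}$ for $|\theta|\le1$. Markov's inequality with $\theta=\pm\delta_n/2$ yields the Chernoff bound
\[
\Prob\big(|Z-\E Z|>\delta_nsN\big)\le2e^{-\delta_n^2sN/4}=2n^{-4s}.
\]
Apply it with $s=1$ to each $d_i$ and each $b^{-1}(Av)_i$. Apply it with $s=|S|$ to $(2b^2)^{-1}\sum_{i,j\in S}A_{ij}v_iv_j$, for each nonempty $S$. There are at most $n^s$ sets of size $s$, so the probability of any of these deviations is at most
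\[
4n^{-3}+2\sum_{s\ge1}n^{-3s}=O(n^{-3}),
\]
whatever the positions. By the Borel--Cantelli lemma, almost surely none of them occurs for large $n$. This gives \eqref{eq:sets}, with error $2b^2\delta_n|S|$.

It remains to compute the conditional means of $d_i/N$ and $(Av)_i/N$. For $\psi=1$ and $\psi=\phi$ respectively, they equal
\[
\frac1n\sum_{j\ne i}W_{ij}\psi(x_j)=\int_0^1W(x_i,x_{\lceil nz\rceil})\,\psi(x_{\lceil nz\rceil})\,dz+O(1/n)=(T_W\psi)(x_i)+o(1),
\]
uniformly in $i$, by \eqref{eq:positions} and uniform continuity. Since $T_W1=K$, $T_W\phi=\rho\phi$ and $v_i\ge a$, we obtain \eqref{eq:rows}.
\end{proof}

\begin{lemma}[\textbf{The principal eigenpair}]\label{lem:eigen}
Almost surely, $\lambda_1/N\to\rho$ and $\|r_n-\phi\|_2\to0$.
\end{lemma}

\begin{proof}
Fix an outcome for which \eqref{eq:positions}--\eqref{eq:sets} hold. By symmetry, $\lambda_1\sum_ir_iv_i=\sum_ir_i(Av)_i$. Thus $\lambda_1$ is an average of the ratios $(Av)_i/v_i$ with nonnegative weights $r_iv_i$, and \eqref{eq:rows} gives $\lambda_1/N\to\rho$.

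For the eigenvector, put $g_i=(r_i/v_i)^2$ and
\[
m=\frac1{nN}\sum_{i,j}A_{ij}v_iv_j\min(g_i,g_j),\qquad
M=\frac1{nN}\sum_{i,j}A_{ij}v_iv_j\max(g_i,g_j).
\]
By \eqref{eq:rows} and the normalization of $r$,
\[
m+M=\frac1{nN}\sum_{i,j}A_{ij}v_iv_j(g_i+g_j)=\frac2n\sum_ir_i^2\,\frac{(Av)_i}{Nv_i}\to2\rho .
\]
Since $v_iv_j\sqrt{g_ig_j}=r_ir_j$, the Cauchy--Schwarz inequality gives
\[
\sqrt{mM}\ge\frac1{nN}\sum_{i,j}A_{ij}r_ir_j=\frac{\lambda_1}{N}\to\rho .
\]
Therefore $(M-m)^2=(M+m)^2-4mM\to0$, and so $m\to\rho$.

Now apply \eqref{eq:sets} to $S_t=\{i:g_i>t\}$, integrate over $t>0$ and divide by $n$. A pair $i,j$ lies in $S_t$ exactly when $t<\min(g_i,g_j)$, and $\int_0^\infty|S_t|\,dt=\sum_ig_i\le n/a^2$. Hence
\begin{equation}\label{eq:transfer}
\begin{aligned}
m&\le\frac1{n^2}\sum_{i,j}W_{ij}v_iv_j\min(g_i,g_j)+\frac{\eta_n}{a^2}\\
&\le\frac1{n^2}\sum_{i,j}W_{ij}r_ir_j+\frac{\eta_n}{a^2}
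=\langle r_n,T_Wr_n\rangle+o(1).
\end{aligned}
\end{equation}
The second inequality uses $\min(g_i,g_j)\le\sqrt{g_ig_j}$. The equality holds because $\|r_n\|_2=1$ and $W(x_{\lceil ny\rceil},x_{\lceil nz\rceil})\to W(y,z)$ uniformly.

Let $c_n=\langle r_n,\phi\rangle\in[0,1]$. Splitting $r_n$ into $c_n\phi$ and a part orthogonal to $\phi$, we get from A2 that
\[
\langle r_n,T_Wr_n\rangle\le\rho c_n^2+(\rho-\gamma)(1-c_n^2)=\rho-\gamma(1-c_n^2).
\]
Together with \eqref{eq:transfer} and $m\to\rho$, this forces $c_n\to1$. Thus $\|r_n-\phi\|_2^2=2-2c_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the almost sure event above. By \eqref{eq:rows} and A1, there are no isolated vertices for large $n$. By \eqref{eq:positions}, \eqref{eq:rows}, A1 and Lemma \ref{lem:eigen}, the functions $q_n(y)=\lambda_1/d_{\lceil ny\rceil}$ converge uniformly to the bounded continuous function $\rho/K$. Since $\Delta_n=(q_n-1)r_n$ by \eqref{eq:bias},
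\begin{equation}\label{eq:final}
\|\Delta_n-h\|_2\le\|q_n-1\|_\infty\,\|r_n-\phi\|_2+b\,\|q_n-\rho/K\|_2\to0 .
\end{equation}
For a fixed graph, $\mu_n^E$ is the law of $\Delta_n(U)$. Convergence in $L^2$ implies convergence in law, so $\mu_n^E\Rightarrow\mu_\infty$.
\end{proof}

\section{Illustrative Examples}

Nothing in this section is needed for Theorem \ref{thm:main}.

\subsection{The constant graphon}
Take $W\equiv1/2$ in Model A. Then $\rho=K=1/2$, $\phi=1$ and $\mu_\infty=\delta_0$. This case shows why Lemma \ref{lem:eigen} needs \eqref{eq:sets} as well as \eqref{eq:rows}. For even $n$, consider two disjoint cliques of size $n/2$, and let $S$ be one of them. This graph satisfies \eqref{eq:rows}, but its principal eigenvector $\sqrt2\,\mathbf 1_S$ stays far from $\phi$. The estimate \eqref{eq:sets} excludes it: the left side is $n/4-1/2$, while the right side is $n/8+o(n)$.

\subsection{A two-block graphon}
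Split $[0,1]$ into the blocks $[0,\alpha]$ and $(\alpha,1]$, where $0<\alpha<1$. Let $W$ take the value $P_{k\ell}\in[0,1]$ on the product of blocks $k$ and $\ell$, with $P_{12}=P_{21}>0$. This graphon, discussed in \cite{BCH}, need not be continuous, but the proof applies to it directly.

Here $K\ge P_{12}\min(\alpha,1-\alpha)$. The range of $T_W$ consists of functions that are constant on each block, and $T_W$ acts on such functions by a nonnegative irreducible $2\times2$ matrix. Hence A1--A3 hold, and $\phi$ is a positive constant on each block. By \eqref{eq:positions}, the points $y$ and $x_{\lceil ny\rceil}$ lie in the same block unless $y$ belongs to an interval around $\alpha$ whose length tends to $0$.

Apart from the bounds on $\phi$, continuity was used in three places. In Lemma \ref{lem:counts}, the error in the conditional means is now at most a constant times that length, plus $O(1/n)$. In \eqref{eq:transfer}, the kernels $W(x_{\lceil ny\rceil},x_{\lceil nz\rceil})$ converge to $W$ in $L^2([0,1]^2)$, which suffices by Cauchy--Schwarz. In \eqref{eq:final}, the functions $q_n$ are uniformly bounded for large $n$ and converge to $\rho/K$ at every $y\ne\alpha$, hence in $L^2$. In both models, therefore, almost surely
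\[
\mu_n^E\Rightarrow\alpha\,\delta_{h(0)}+(1-\alpha)\,\delta_{h(1)} .
\]

\end{document}
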